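# Partial Transfer Learning Under Nonparametric Confounding: Source Size Thresholds and Exact Efficiency Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract** Partial Transfer Learning (PTL) borrows the effect of the confounders from a source population in order to estimate a treatment effect specific to the target. This paper determines the possible gain when the shared effect is an unknown Hölder function. The model is partially linear, with a scalar treatment, homoskedastic target noise and covariate densities bounded above and below. The target has $n_0$ observations and the source has $n_0^{\theta+o(1)}$, with $\theta>1$. Classical theory suggests the oracle variance $\sigma^2/\mathbb E D^2$ for every such $\theta$. I show that, at interior laws with Gaussian errors and a continuous target density, the local asymptotic minimax variance is instead a step function of $\theta$. It has three explicit thresholds and, away from them, five possible values, one of which is infinite. Given the smoothness exponents, every finite value is attained by a uniformly asymptotically normal estimator. In one phase, attainment also requires a smooth source density or exponents at most one. A second source with a non-proportional treatment regression removes this requirement and one of the thresholds. Without covariate shift, root-$n_0$ inference is possible in every fixed dimension and for arbitrarily small smoothness, provided the target and source treatment regressions are not proportional.

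**Keywords** Partial Transfer Learning; Partially Linear Model; Semiparametric Efficiency; Covariate Shift

## 1 Introduction

Transfer learning is attractive in causal studies because a small target sample must pay for the adjustment of many confounders. A larger study can bear this cost even when its own treatment effect is different.

Qu (preprint) formalizes this idea as Partial Transfer Learning. In that linear model, target and source share the coefficients of the confounders, while their treatment effects and treatment mechanisms may differ. If the transferred coefficients have error $o_p(n_0^{-1/2})$, the target effect can be estimated with the oracle variance $\sigma^2/\mathbb E D^2$. Target-only methods (Robinson, 1988; Chernozhukov *et al.*, 2018) give $\sigma^2/\mathbb E U^2$, where $U=D-m_0(X)$ is the part of the treatment that the confounders do not explain. Qu closes by asking for a semiparametric version.

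The linear argument extends poorly. Learning a $\beta$-smooth function of $d$ variables to accuracy $o(n_0^{-1/2})$ takes more than $n_0^{1+d/(2\beta)}$ source observations. Tangent space calculations, as in the data fusion theory of Li and Luedtke (2023), point to the other extreme. Any fixed parametric perturbation of the nuisance is resolved by a source of size $n_1\gg n_0$, which suggests that the oracle variance is always available. Neither argument identifies the variance that a source of a given size can deliver.

Information bounds are known to be unattainable in some models (Ritov and Bickel, 1990; Robins and Ritov, 1997). For causal functionals in one population, Robins *et al.* (2008, 2009) located the boundary of root-$n$ estimation at $\alpha+\beta=d/2$, where $\alpha$ and $\beta$ are the smoothness of the treatment and outcome regressions. Liu *et al.* (2017) obtained efficiency above this boundary without a smooth covariate density. For unequal samples, Abadie and Imbens (2006) showed that a fast-growing control pool makes matching bias negligible. More recently, Wang *et al.* (2026) gave sufficient source sizes for treatment inference in survival models, and Shirota (2026) found source thresholds for minimax rates in a one-dimensional problem with limited overlap. To my knowledge, no earlier result gives the optimal variance under a shared nuisance when it differs from the classical bound.

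The answer rests on the decomposition
$$\mathbb E D^2=\mathbb E U^2+\mathbb E\, m_0(X)^2 .$$
The first term comes from comparing units *within* the target, and the second from comparing units *between* populations. Each term has its own source size threshold, below which it is lost entirely. A third threshold decides whether the source's own treatment effect can be treated as known.

Under the conditions of Appendix A.1, the contributions are as follows.

- **Lower bounds with exact constants.** They hold for all estimators and every non-threshold $\theta$, at laws with Gaussian errors. They also cover binary treatments in all phases but one.
- **Matching estimators.** They need no smoothness of the source density, except in one single-source phase when $\max(\alpha,\beta)>1$.
- **The source size for oracle efficiency.** The sharp exponent is $d/\{2(\beta+\min(\alpha,\gamma))\}$, where $\gamma$ is the smoothness of the covariate shift.
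- **A third-order obstruction.** The within-target threshold contains a term that involves all three smoothness exponents and two spatial scales. It is never the binding term when the sample sizes are equal.

Several tools are borrowed. Random-sign mixtures come from Robins *et al.* (2009), and flat-topped bumps appear in Kennedy *et al.* (2024). Hiding a variance component in a random regression function is used by Shen *et al.* (2020). Undersmoothing on separate folds follows Newey and Robins (2018), and pair differences are classical (Honoré and Powell, 2005). Using a second population as a source of instruments is related to Rothenhäusler *et al.* (2019) and Richardson and Tchetgen Tchetgen (2022).

## 2 Notation and Organization

Population $0$ is the target and populations $k\ge1$ are sources. Expectation in population $k$ is $\mathbb E_k$, and $\widehat{\mathbb E}$ is a sample mean. For functions on $[0,1]^d$, $\|\cdot\|_2$ is the Lebesgue $L^2$ norm and $\|\cdot\|_{C^s}$ is the Hölder norm of order $s$. Order one means Lipschitz, and order zero means the supremum norm of a measurable function.

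For dyadic $h$, let $\mathcal S(h,\ell)$ be the space of piecewise polynomials of degree at most $\ell$ on the grid of cubes of side $h$. Let $\phi(x)$ be the vector of its Lebesgue-orthonormal basis functions, each supported on one cube. Then $\|\phi(x)\|^2\le Ch^{-d}$. Constants $C$ do not depend on the sample sizes, and limits are taken as $n_0\to\infty$.

Section 3 gives the model and the thresholds. Section 4 constructs the nuisance fits. Sections 5 and 6 treat one source and several sources, and Section 7 discusses what remains open. Conditions and proofs are in the appendix.

## 3 Underlying Model

The samples are independent, and sample $k$ consists of $n_k$ i.i.d. observations from
$$Y=\rho_kD+f(X)+V,\qquad \mathbb E_k[V\mid X,D]=0, \tag{1}$$
$$D=m_k(X)+U,\qquad \mathbb E_k[U\mid X]=0. \tag{2}$$
The covariate $X\in[0,1]^d$ has density $p_k$. Only $f$ is shared. The parameter of interest is $\rho_0$, and the target noise variance is $\sigma^2$.

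The functions $m_k$, $f$ and $p_0/p_k$ have smoothness $\alpha>0$, $\beta>0$ and $\gamma\in[0,\infty]$, respectively. The value $\gamma=0$ allows any bounded covariate shift, and $\gamma=\infty$ stands for no shift. Each source has size $n_0^{\theta+o(1)}$ with $\theta>1$. The model class $\mathcal P$ is specified in Appendix A.1.

Define the within, between and source thresholds
$$\theta_{\rm w}=\max\Big\{\frac{d}{2(\alpha+\beta)},\ \frac{d-2\alpha}{2(\beta+\gamma)}\Big\},\qquad \theta_{\rm b}=\frac{d}{2(\beta+\gamma)},\qquad \theta_{\rm s}=\frac12+\frac{d}{4(\alpha+\beta)}. \tag{3}$$
If $1<\theta<\theta_{\rm s}$, then $\theta<2\theta_{\rm s}-1\le\theta_{\rm w}$. Hence the following phases partition the non-threshold values of $\theta>1$. The table defines the single-source information $\mathcal I(P)$.

| Phase | Range | Information $\mathcal I(P)$ |
|---|---|---|
| I | $\theta>\max(\theta_{\rm w},\theta_{\rm b})$ | $\mathbb E_0D^2$ |
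| II | $\theta_{\rm w}<\theta<\theta_{\rm b}$ | $\mathbb E_0U^2$ |
| III | $\max(\theta_{\rm b},\theta_{\rm s})<\theta<\theta_{\rm w}$ | $\mathbb E_0m_0^2$ |
| IV | $\theta_{\rm b}<\theta<\theta_{\rm s}$ | $\min_{c\in\mathbb R}\mathbb E_0(m_0-cm_1)^2$ |
| V | $\theta<\min(\theta_{\rm w},\theta_{\rm b})$ | $0$ |

Outside phase IV, $\mathcal I$ equals
$$\mathcal I^+(P)=1\{\theta>\theta_{\rm w}\}\,\mathbb E_0U^2+1\{\theta>\theta_{\rm b}\}\,\mathbb E_0m_0^2. \tag{4}$$

Efficiency is measured near a *regular point* $P^\circ$. This is an interior point of $\mathcal P$ with continuous $p_0$, Gaussian outcome errors, and either Gaussian treatment errors or a binary treatment. Let $\mathcal N_\delta$ be its neighbourhood of uniform radius $\delta$ (see Appendix A.1), and set
$$\mathcal R(\delta,M)=\inf_{\tilde\rho}\ \sup_{P\in\mathcal N_\delta}\mathbb E_P\min\{n_0(\tilde\rho-\rho_0)^2,\,M\}.$$
The infimum is over all estimators, including those that know $P^\circ$. The *local minimax variance* is the limit of $\mathcal R$ as $n_0\to\infty$, then $M\to\infty$, then $\delta\to0$. It is required to be the same whether the first limit is a lower or an upper limit.

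## 4 Nuisance Fitting

The transferred function must be almost unbiased for a population projection of $f$, although the density defining that projection is unknown and may be discontinuous. Least squares has a bias from inverting a random Gram matrix. One pass of the least-mean-squares recursion (Widrow and Hoff, 1960) avoids it. In expectation, the recursion sums a Neumann series, as higher-order influence function estimators do.

**Meta-Algorithm-1.1 (One-Pass Fit)**

1) *Given $(X_i,W_i)_{i\le N}$ and a space $\mathcal S(h,\ell)$, set $\eta=(\log N)^2/N$ and $\vartheta_0=0$;*

2) *Update $\vartheta_i=\vartheta_{i-1}+\eta\,\phi(X_i)\{W_i-\phi(X_i)^\top\vartheta_{i-1}\}$ for $i=1,\dots,N$;*

3) *Return $\phi^\top\vartheta_N$.*

Fix an integer $\ell\ge\max(\alpha,\beta)$, with $\ell\ge\gamma$ when $\gamma$ is finite. Choose dyadic $h_k$ with $h_k^{-d}\asymp n_k/(\log n_k)^3$.

**Meta-Algorithm-1.2 (Source Fits)**

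1) *Split the source into three equal parts;*

2) *On part one, fit $Y$ and $D$ in $\mathcal S(h_1,2\ell)$, using the same order of observations, to get $\hat\mu$ and $\check m$;*

3) *On part two, fit $D$ in $\mathcal S(h_1,\ell)$ to get $\hat m_1$;*

4) *In phases I and II, compute on part three*
$$\hat\rho_1=\frac{\widehat{\mathbb E}[(D-\hat m_1)(Y-\hat\mu)]}{\widehat{\mathbb E}[(D-\hat m_1)(D-\check m)]}; \tag{5}$$

5) *In phase III, compute on part three*
$$\hat\rho_1=\frac{\sum_{i\ne j}\mathcal K(X_i,X_j)(D_i-D_j)(Y_i-Y_j)}{\sum_{i\ne j}\mathcal K(X_i,X_j)(D_i-D_j)^2}. \tag{6}$$

In (6), $\mathcal K(x,y)=\phi(x)^\top\phi(y)$ uses cubes of side $h_*\asymp n_1^{-2/(d+2\alpha+2\beta)}$. Its degree is $0$ if $\max(\alpha,\beta)\le1$, and $\ell$ otherwise.

## 5 PTL on a Single Source

### 5.1. Estimation

All four root-$n_0$ phases use one estimating equation, with different instruments.

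**Meta-Algorithm-2 (Semiparametric PTL)**

1) *Split the target into two halves. For each half, fit $D$ in $\mathcal S(h_0,\ell)$ on the other half to get $\hat m_0$;*

2) *Set $Z=D$ in phase I, $Z=D-\hat m_0(X)$ in phase II, $Z=\hat m_0(X)$ in phase III, and $Z=(\hat m_0(X),\hat m_1(X))^\top$ in phase IV;*

3) *Over the target sample, solve*
$$\widehat{\mathbb E}\big[Z\{Y-\hat\mu(X)-\rho D+\rho'\check m(X)\}\big]=0, \tag{7}$$
*with $\rho'=\hat\rho_1$ in phases I–III, and for both unknowns in phase IV. Return the solution $\rho$ as $\hat\rho_0$.*

Let $\hat\sigma^2$ be the mean squared residual in (7). Let $\widehat{\mathcal I}=\widehat{\mathbb E}Z^2$ in phases I–III, and $\widehat{\mathcal I}=\min_c\widehat{\mathbb E}(\hat m_0-c\hat m_1)^2$ in phase IV.

### 5.2. Remarks

**(R1):** The thresholds come from oscillations of $f$ that are too fine for the source to resolve. If they are correlated with oscillations of $m_0$, they imitate a change of the outcome in the direction $U$. If they are correlated with oscillations of $p_0$, they imitate a change of $f$ in the target alone, including one in the direction $m_0$. The second imitation can itself be correlated with coarser oscillations of $m_0$. This produces the second term of $\theta_{\rm w}$.

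**(R2):** Take $d=10$ and $\alpha=\beta=1$. Without shift, phase IV holds for $1<\theta<7/4$, phase III for $7/4<\theta<5/2$, and phase I beyond $5/2$. Learning $f$ to accuracy $o(n_0^{-1/2})$ would need $\theta>6$. With a shift of smoothness $\gamma=1/2$, phase V extends to $8/3$, phase II extends to $10/3$, and phase I follows.

**(R3):** If $\alpha+\beta<d/2$, no target-only estimator is uniformly root-$n_0$ consistent. This follows from Theorem 1.2 with $\gamma=0$ and $\theta$ close to one. In that range, transfer can therefore improve the rate as well as the variance.

### 5.3. Theorems

**Theorem 1.1 (Attainment).** *Assume (C1)–(C3), and also (C4) in phase III. In phases I–IV, for every $c_0>0$,*
$$\sqrt{n_0\,\mathcal I(P)}\;(\hat\rho_0-\rho_0)/\sigma\ \xrightarrow{d}\ N(0,1)$$
*uniformly over $P\in\mathcal P$ with $\mathcal I(P)\ge c_0$. The same holds with $\widehat{\mathcal I}$ and $\hat\sigma$ in place of $\mathcal I(P)$ and $\sigma$.*

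**Theorem 1.2 (Lower bound).** *Assume (C1)–(C3), with or without (C4). Let $P^\circ$ be a regular point and let $\delta>0$.*

*(a) In every phase,*
$$\lim_{M\to\infty}\liminf_{n_0\to\infty}\mathcal R(\delta,M)\ \ge\ \sigma^2/\mathcal I^+(P^\circ).$$

*(b) In phase IV with Gaussian treatment errors, the same bound holds with $\mathcal I(P^\circ)$ in place of $\mathcal I^+(P^\circ)$.*

*(c) If the information in (a) or (b) is zero, no estimator is root-$n_0$ consistent uniformly over $\mathcal N_\delta$.*

**Corollary 1 (Exact efficiency bound).** *Assume (C1)–(C3), and also (C4) in phase III. At every regular point with Gaussian treatment errors, the local minimax variance is $\sigma^2/\mathcal I(P^\circ)$. Outside phase IV, this also holds for a binary treatment.*

**Corollary 2 (Oracle efficiency and absence of shift).** *Assume (C1)–(C3).*

*(a) At a regular point with $m_0\not\equiv0$, the local minimax variance equals $\sigma^2/\mathbb E_0D^2$ if and only if*
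$$\theta>\frac{d}{2\{\beta+\min(\alpha,\gamma)\}}.$$

*(b) Suppose there is no covariate shift. For all $d$, all $\alpha,\beta>0$ and all $\theta>1$, the phase IV estimator is root-$n_0$ asymptotically normal, uniformly over laws with $\min_c\mathbb E_0(m_0-cm_1)^2\ge c_0>0$.*

## 6 PTL on Sources with Heterogeneous Confounding

### 6.1. Estimation

Suppose there is a fixed number $K\ge2$ of sources, and $m_1,m_2$ are not proportional. The second source can then be used to estimate the treatment effect of the first.

**Meta-Algorithm-3 (Several Sources)**

1) *If $\theta>\theta_{\rm w}$, apply Meta-Algorithm-2 with source 1;*

2) *If $\theta_{\rm b}<\theta<\theta_{\rm w}$, choose $\theta'>1$ with $\theta/\theta'>\max(1,\theta_{\rm b})$. Obtain $\hat\rho_1$ from the phase IV estimator, with $\lfloor n_0^{\theta'}\rfloor$ observations of source 1 as its target and source 2 as its source;*

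3) *In the latter case, apply the phase III estimator with source 1, using this $\hat\rho_1$ in place of (6).*

### 6.2. Theorems

**Theorem 2 (Several sources).** *Assume (C1)–(C3) and (C5). At every regular point, with Gaussian treatment errors or a binary treatment, the local minimax variance is $\sigma^2/\mathcal I^+(P^\circ)$. For every $c_0>0$, Meta-Algorithm-3 satisfies*
$$\sqrt{n_0\,\mathcal I^+(P)}\,(\hat\rho_0-\rho_0)/\sigma\xrightarrow{d}N(0,1)$$
*uniformly over $P\in\mathcal P$ with $\mathcal I^+(P)\ge c_0$.*

Thus diversity of the treatment mechanisms removes both the threshold $\theta_{\rm s}$ and condition (C4).

## 7 Discussion

With a nonparametric nuisance, the value of a source increases in steps. Within a phase, a polynomially larger source gives no first-order gain. In phases II–IV, root-$n_0$ inference is possible whenever $\mathcal I>0$, yet the classical bound is in general unattainable.

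The results assume that $f$ is shared exactly and that the phase is known. They do not cover the threshold values of $\theta$, the minimax rate in phase V, or the sharp phase IV bound for binary treatments. If (C4) is dropped in phase III with one source, the proofs only place the optimal variance between the phase III and phase IV values. Adaptation to unknown smoothness, and sources that share only an additive component of $f$, are natural next questions.

## REFERENCE

[1] Abadie, A., and G. Imbens (2006). Large sample properties of matching estimators for average treatment effects. *Econometrica*, 74, 235–267.

[2] Chernozhukov, V., D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey, and J. Robins (2018). Double/debiased machine learning for treatment and structural parameters. *The Econometrics Journal*, 21, C1–C68.

[3] Gill, R., and B. Levit (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1, 59–79.

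[4] Honoré, B., and J. Powell (2005). Pairwise difference estimators for nonlinear models. In *Identification and Inference for Econometric Models*. Cambridge University Press.

[5] Kennedy, E., S. Balakrishnan, J. Robins, and L. Wasserman (2024). Minimax rates for heterogeneous causal effect estimation. *The Annals of Statistics*, 52, 793–816.

[6] Li, S., and A. Luedtke (2023). Efficient estimation under data fusion. *Biometrika*, 110, 1041–1054.

[7] Liu, L., R. Mukherjee, W. Newey, and J. Robins (2017). Semiparametric efficient empirical higher order influence function estimators. *arXiv:1705.07577*.

[8] Newey, W., and J. Robins (2018). Cross-fitting and fast remainder rates for semiparametric estimation. *arXiv:1801.09138*.

[9] Qu, X. Partial transfer learning under high-dimensional confounding: estimation, prediction, and efficiency. Preprint.

[10] Richardson, D., and E. Tchetgen Tchetgen (2022). Bespoke instruments: a new tool for addressing unmeasured confounders. *American Journal of Epidemiology*, 191, 939–947.

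[11] Ritov, Y., and P. Bickel (1990). Achieving information bounds in non and semiparametric models. *The Annals of Statistics*, 18, 925–938.

[12] Robins, J., L. Li, E. Tchetgen Tchetgen, and A. van der Vaart (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*, 2, 335–421.

[13] Robins, J., and Y. Ritov (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine*, 16, 285–319.

[14] Robins, J., E. Tchetgen Tchetgen, L. Li, and A. van der Vaart (2009). Semiparametric minimax rates. *Electronic Journal of Statistics*, 3, 1305–1321.

[15] Rothenhäusler, D., P. Bühlmann, and N. Meinshausen (2019). Causal Dantzig: fast inference in linear structural equation models with hidden variables under additive interventions. *The Annals of Statistics*, 47, 1688–1722.

[16] Shen, Y., C. Gao, D. Witten, and F. Han (2020). Optimal estimation of variance in nonparametric regression with random design. *The Annals of Statistics*, 48, 3589–3618.

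[17] Shirota, S. (2026). Functional-specific information borrowing under limited overlap. *arXiv:2610.41753*.

[18] Wang, S., W. Zhang, L. Yang, and K. Li (2026). Calibrated transfer learning for survival prediction and treatment inference. *arXiv:2610.21677*.

[19] Widrow, B., and M. Hoff (1960). Adaptive switching circuits. *IRE WESCON Convention Record*, 4, 96–104.

# APPENDIX

## A Large Sample Properties of the Estimators

### A.1. Condition

The quantities $d,\alpha,\beta,\gamma$, $\sigma>0$ and $L>1$ are fixed.

**(C1):** For every population, $|\rho_k|\le L$, $\|f\|_{C^\beta}\le L$, $\|m_k\|_{C^\alpha}\le L$ and $1/L\le p_k\le L$. For every source, $\|p_0/p_k\|_{C^\gamma}\le L$ if $\gamma<\infty$, and $p_k=p_0$ if $\gamma=\infty$.

**(C2):** For every population, $\mathbb E_k[V^4\mid X,D]\le L$, $\mathbb E_k[U^4\mid X]\le L$ and $\mathbb E_k[U^2\mid X]\ge1/L$. Moreover, $\mathbb E_0[V^2\mid X,D]=\sigma^2$ and $\mathbb E_0m_1^2\ge1/L$.

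**(C3):** For every source, $\log n_k/\log n_0\to\theta\in(1,\infty)$, where $\theta\notin\{\theta_{\rm w},\theta_{\rm b},\theta_{\rm s}\}$.

**(C4):** Either $\max(\alpha,\beta)\le1$, or $\|p_1\|_{C^{\max(\alpha,\beta)}}\le L$.

**(C5):** $K\ge2$, and the smallest eigenvalue of $\mathbb E_0[(m_1,m_2)^\top(m_1,m_2)]$ is at least $1/L$.

In each statement, $\mathcal P$ consists of the laws (1)–(2) that satisfy the conditions assumed there.

A law $P^\circ$ is a *regular point* if the following hold:

- It satisfies those conditions with some $L'<L$, and $p_0$ is continuous.
- In every population, $V\sim N(0,\sigma^2)$ independently of $(X,D)$.
- Either $U\sim N(0,\tau_k^2)$ independently of $X$ in every population, or $D\in\{0,1\}$ in every population.

The neighbourhood $\mathcal N_\delta$ consists of the laws in $\mathcal P$ of the same type, with the same source densities and Gaussian error variances, whose $\rho_k,f,m_k,p_0$ are uniformly within $\delta$ of those of $P^\circ$.

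### A.2. Lemmas

Throughout Appendix A, the law may vary with $n_0$ inside $\mathcal P$. All conclusions are therefore uniform.

**Lemma 1.** *In Meta-Algorithm-1.1, suppose that $X$ has density $p\in[1/L,L]$, that $\mathbb E[W^2\mid X]\le C$, and that $\eta h^{-d}\to0$. Let $w=\mathbb E[W\mid X]$, let $\Pi w$ be its $L^2(p)$ projection on $\mathcal S(h,\ell)$, and let $\hat w$ be the fit. Then, for every $u\in L^2$,*
$$\mathbb E\Big(\int u\,(\hat w-\Pi w)\Big)^2\le C\eta\|u\|_2^2,\qquad \sup_x\mathbb E\{\hat w(x)-\Pi w(x)\}^2\le C\eta h^{-d}. \tag{8}$$
*If $\|w\|_{C^s}\le C$ and $s\le\ell$, then also $\|w-\Pi w\|_\infty\le Ch^s$.*

*Proof.* The matrix $\mathbf G=\int\phi\phi^\top p$ is block diagonal over cubes, with eigenvalues in $[1/L,L]$. Write $\Pi w=\phi^\top\vartheta^*$. Each block of $\vartheta^*$ has norm at most $Ch^{d/2}\|w\|_\infty$, so $\|\Pi w\|_\infty\le C\|w\|_\infty$. Applying this to $w$ minus its piecewise Taylor polynomial proves the last claim.

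The error $e_i=\vartheta_i-\vartheta^*$ satisfies
$$e_i=(\mathbf I-\eta\mathbf G)e_{i-1}+\eta\,\epsilon_i ,$$
where $\epsilon_i$ is $\phi(X_i)\{W_i-\phi(X_i)^\top\vartheta_{i-1}\}$ minus its conditional mean given the past. Put $b_i=\sup_x\mathbb E\{\phi(x)^\top e_i\}^2$. Since $e_{i-1}$ is independent of observation $i$,
$$\mathbb E\,\epsilon_i\epsilon_i^\top\preceq C(1+b_{i-1})\,\mathbf I .$$
The $\epsilon_i$ are uncorrelated and $\|\mathbf I-\eta\mathbf G\|\le1-\eta/L$. Summing a geometric series gives
$$\operatorname{Cov}(e_i)\preceq C\eta\,\big(1+\max_{j<i}b_j\big)\,\mathbf I .$$

Also $\mathbb Ee_i=-(\mathbf I-\eta\mathbf G)^i\vartheta^*$, and the blockwise bound gives $|\phi(x)^\top\mathbb Ee_i|\le C$. Therefore $b_i\le C+C\eta h^{-d}(1+\max_{j<i}b_j)$. As $\eta h^{-d}\to0$, induction shows that the $b_i$ are bounded.

Finally, $\|\mathbb Ee_N\|^2\le Ce^{-2(\log N)^2/L}\le C\eta$. Hence $\mathbb E\,e_Ne_N^\top\preceq C\eta\mathbf I$. This gives (8), by Bessel's inequality and $\|\phi(x)\|^2\le Ch^{-d}$. □

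Let $\eta_k=(\log n_k)^2/n_k$. Then $\eta_kh_k^{-d}\to0$ and $\eta_1=o(1/n_0)$. In particular, every fit used in the algorithms is consistent in mean square, uniformly in $x$.

The fit is linear in the response. Thus $\hat f:=\hat\mu-\rho_1\check m$ is the fit of $W=f(X)+V$. From now on, $\Pi$ denotes the $L^2(p_1)$ projection on $\mathcal S(h_1,2\ell)$. By orthogonality,
$$\Big|\int u\,(f-\Pi f)\,p_1\Big|\le Ch_1^\beta\inf_{s\in\mathcal S(h_1,2\ell)}\|u-s\|_2 . \tag{9}$$

**Lemma 2.** *Let $Z=\iota D+g(X)$ and $Z^*=\iota D+g^*(X)$, where $\iota\in\{0,1\}$, $g^*$ is bounded and nonrandom, and $\mathbb E\|g-g^*\|_2^2\to0$. Suppose that $g$, $\hat f$ and a sample of size $n\ge n_0/3$ from population $k$ are mutually independent. On that sample,*
$$\widehat{\mathbb E}[Z(Y-\rho_kD-\hat f)]=\widehat{\mathbb E}[Z^*V]+\mathcal B+o_p(n_0^{-1/2}),\qquad \mathcal B=\int(\iota m_k+g)(f-\Pi f)\,p_k .$$

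*Proof.* The residual is $V+f-\hat f$. The term $\widehat{\mathbb E}[(g-g^*)V]$ has mean zero and variance $o(1/n)$.

Given $(g,\hat f)$, the variance of $\widehat{\mathbb E}[Z(f-\hat f)]$ has expectation at most
$$Cn^{-1}(1+\mathbb E\|g\|_2^2)\sup_x\mathbb E\{f(x)-\hat f(x)\}^2=o(1/n).$$
Its conditional mean is $\mathcal B+\int(\iota m_k+g)\,p_k\,(\Pi f-\hat f)$. By (8), the last integral is $O_p(\eta_1^{1/2})=o_p(n_0^{-1/2})$. □

### A.3. Proof of Theorem 1.1

Write $r=p_0/p_1$. Choose $\bar r,\bar m_k\in\mathcal S(h_1,\ell)$ with $\|r-\bar r\|_\infty\le Ch_1^\gamma$ and $\|m_k-\bar m_k\|_\infty\le Ch_1^\alpha$, where $h_1^\infty=0$. The definitions (3) give
$$\theta>\theta_{\rm w}\ \Rightarrow\ h_1^{\alpha+\beta}+h_0^\alpha h_1^{\beta+\gamma}=o(n_0^{-1/2}),\qquad \theta>\theta_{\rm b}\ \Rightarrow\ h_1^{\beta+\gamma}=o(n_0^{-1/2}). \tag{10}$$

*Step 1: $\hat\rho_1-\rho_1=o_p(n_0^{-1/2})$ in phases I–III.*

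For (5), the error is $\widehat{\mathbb E}[(D-\hat m_1)(Y-\rho_1D-\hat f)]$ divided by $\mathbb E_1U^2+o_p(1)$. Apply Lemma 2 with $k=1$. By (9) with $s=\bar m_1-\hat m_1$, we have $|\mathcal B|\le Ch_1^{\alpha+\beta}$. The claim follows from (10) and $n_0=o(n_1)$.

For (6), put $W=f(X)+V$. The error is a ratio of two U-statistics, with kernels $\mathcal K(X_i,X_j)(D_i-D_j)(W_i-W_j)$ and $\mathcal K(X_i,X_j)(D_i-D_j)^2$. We have $\sup_x\int|\mathcal K(x,y)|\,dy\le C$ and $\iint\mathcal K^2\le Ch_*^{-d}$. So both U-statistics have variance $O(n_1^{-1}+n_1^{-2}h_*^{-d})$.

With $p=p_1$ and $m=m_1$, the numerator has mean
$$\iint\mathcal K(x,y)\{m(x)-m(y)\}\{f(x)-f(y)\}\,p(x)p(y)\,dx\,dy .$$
This is $O(h_*^{\alpha+\beta})$ directly if $\max(\alpha,\beta)\le1$. Otherwise, let $\mathcal K^\perp$ be the identity minus the Lebesgue projection with kernel $\mathcal K$. The mean equals
$$2\langle\mathcal K^\perp(pm),\mathcal K^\perp(pf)\rangle-2\langle\mathcal K^\perp(pmf),\mathcal K^\perp p\rangle .$$
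By (C4), the four functions have smoothness $\alpha$, $\beta$, $\min(\alpha,\beta)$ and $\max(\alpha,\beta)$. The mean is again $O(h_*^{\alpha+\beta})$.

The denominator has mean $2\int\mathbb E_1[U^2\mid X=x]\,p\,(\mathcal Kp)\,dx+o(1)$. In both cases $\mathcal Kp\ge1/(2L)$ eventually, so this mean is bounded away from zero. Therefore
$$\hat\rho_1-\rho_1=O_p\big(n_1^{-1/2}+n_1^{-2(\alpha+\beta)/(d+2\alpha+2\beta)}\big),$$
which is $o_p(n_0^{-1/2})$ because $\theta>\max(1,\theta_{\rm s})$.

*Step 2: the target bias is $o_p(n_0^{-1/2})$.*

Apply Lemma 2 to each half of the target. The grids are nested for large $n_0$, so $\hat m_0\in\mathcal S(h_1,\ell)$.

In phase I, use (9) with $u=rm_0$ and $s=\bar r\bar m_0$. This gives $|\mathcal B|\le Ch_1^\beta(h_1^\alpha+h_1^\gamma)$.

In phases III and IV, each instrument $g$ lies in $\mathcal S(h_1,\ell)$. Taking $u=rg$ and $s=\bar rg$ gives $|\mathcal B|\le Ch_1^{\beta+\gamma}\|g\|_2$.

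In phase II, let $\Pi_0$ be the $L^2(p_0)$ projection on $\mathcal S(h_0,\ell)$. Then
$$\mathcal B=\int r(m_0-\Pi_0m_0)(f-\Pi f)\,p_1+\int(\Pi_0m_0-\hat m_0)(f-\Pi f)\,p_0 .$$
By (8), the second integral is $O_p(\eta_0^{1/2}h_1^\beta)=o_p(n_0^{-1/2})$. For the first, take $s=\bar r(\bar m_0-\Pi_0m_0)$ in (9). Since
$$r(m_0-\Pi_0m_0)-s=(r-\bar r)(m_0-\Pi_0m_0)+\bar r(m_0-\bar m_0),$$
the first integral is $O\{h_1^\beta(h_1^\gamma h_0^\alpha+h_1^\alpha)\}$.

In every phase, (10) completes the step.

*Step 3: the limit law.*

In phases I, II and III, $Z^*$ is $D$, $U$ and $m_0(X)$, respectively. In each case $\mathbb E_0Z^*D=\mathbb E_0Z^{*2}=\mathcal I$. Consistency of the fits gives $\widehat{\mathbb E}ZD=\mathcal I+o_p(1)$ and $\widehat{\mathbb E}Z\check m=O_p(1)$. Steps 1 and 2 then turn (7) into
$$\hat\rho_0-\rho_0=\mathcal I^{-1}\,\widehat{\mathbb E}[Z^*V]+o_p(n_0^{-1/2}). \tag{11}$$

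In phase IV, regard (7) as an equation for $(\rho,-\rho')$. Its coefficient matrix is $\mathbb E_0[(m_0,m_1)^\top(m_0,m_1)]+o_p(1)$. The leading matrix has determinant $\mathcal I\,\mathbb E_0m_1^2\ge c_0/L$. Inverting it shows that both unknowns are root-$n_0$ consistent. It also gives (11) with $Z^*=m_0-cm_1$, where $c=\mathbb E_0m_0m_1/\mathbb E_0m_1^2$.

In all cases $Z^*V$ has mean zero, variance $\sigma^2\mathcal I$ and a bounded fourth moment. Lyapunov's theorem gives the normal limit. Consistency of the fits also gives $\widehat{\mathcal I}-\mathcal I\to0$ and $\hat\sigma^2\to\sigma^2$ in probability. □

The only restriction on $\theta$ used in the phase IV argument was $\theta>\max(1,\theta_{\rm b})$. Its root-$n_0$ rate did not use homoskedasticity.

## B Lower Bounds

Measure $Y$ in units of $\sigma$, so that $\sigma=1$. A superscript $\circ$ refers to $P^\circ$.

### B.1. Reduction to Fisher information

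**Lemma 3.** *Fix $T>0$. Suppose that for $|t|\le T$ there are priors $\Lambda_t$ on laws with $\rho_0=\rho_0^\circ+t/\sqrt{n_0}$, such that $\inf_t\Lambda_t(\mathcal N_\delta)\to1$. Suppose that the marginal density of the data is positive and continuously differentiable in $t$, with Fisher information at most $i_*+o(1)$ uniformly in $t$. Then*
$$\liminf\mathcal R(\delta,4T^2)\ge(i_*+\pi^2/T^2)^{-1}.$$

*Proof.* Give $t$ the density $T^{-1}\cos^2(\pi t/2T)$, whose Fisher information is $\pi^2/T^2$. The van Trees inequality (Gill and Levit, 1995) bounds the Bayes squared error of any estimator of $t$ from below by the reciprocal of the prior information plus the average Fisher information.

Apply it to $\sqrt{n_0}(\tilde\rho-\rho_0^\circ)$ clipped to $[-T,T]$. The squared error of this estimator is at most $\min\{n_0(\tilde\rho-\rho_0)^2,4T^2\}$. Laws outside $\mathcal N_\delta$ contribute $o(1)$. □

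### B.2. Proof of Theorem 1.2(a)

Put $\iota_{\rm w}=1\{\theta<\theta_{\rm w}\}$ and $\iota_{\rm b}=1\{\theta<\theta_{\rm b}\}$. Then, under $P^\circ$,
$$\mathcal I^+=\mathbb E_0(D-\iota_{\rm w}U-\iota_{\rm b}m_0)^2 .$$
Fix $T$ and $\varepsilon>0$. We construct priors with Fisher information at most $\mathcal I^+(P^\circ)+C\varepsilon+o(1)$, where $C$ does not depend on $\varepsilon$ or $T$.

*Step 1: scales.* Use fine dyadic cubes $j$ of side $h$, where $h^{-d}\asymp n_1\log n_0$, and coarse dyadic cubes $Q$ of side $H$. Set
$$a_f=\frac{h^\beta}{\log n_0},\qquad a_r=\frac{\iota_{\rm b}h^\gamma}{\log n_0},\qquad a_m=\frac{H^\alpha}{\log n_0}.$$
There are two cases.

- **Case 1:** $\iota_{\rm w}=0$ or $\theta<d/\{2(\alpha+\beta)\}$. Take $H=h$ and $a_*=a_f$.
- **Case 2:** otherwise. Then $\theta<(d-2\alpha)/\{2(\beta+\gamma)\}$, so $\iota_{\rm w}=\iota_{\rm b}=1$. Take $H^{-d}\asymp n_0\log n_0$ and $a_*=a_fa_r$.

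In both cases $n_1h^d\to0$ and $n_0H^d\to0$. By (3),
$$\iota_{\rm w}=1\ \Rightarrow\ \sqrt{n_0}\,a_ma_*\to\infty,\qquad \iota_{\rm b}=1\ \Rightarrow\ \sqrt{n_0}\,a_fa_r\to\infty .$$
With $x_j$ the centre of cube $j$, define
$$\kappa=\frac{2\iota_{\rm w}}{\sqrt{n_0}\,a_ma_*},\qquad \kappa_j=\frac{\iota_{\rm b}\,m_0^\circ(x_j)}{\sqrt{n_0}\,a_fa_r},$$
where $\kappa_j=0$ if $\iota_{\rm b}=0$. These quantities tend to zero uniformly.

*Step 2: the prior.* Take a smooth bump with values in $[0,1]$, supported inside one half of the unit cube, and equal to one outside a fraction $\varepsilon$ of that half. Subtract its mirror image in the other half, and rescale the result to cube $j$. Multiply the negative part by a constant so that the resulting function $\psi_j$ satisfies $\int\psi_jp_0^\circ=0$. By continuity of $p_0^\circ$, this constant is $1+o(1)$ uniformly in $j$.

In Case 1, let $\Psi_Q=\psi_j$ for $Q=j$. In Case 2, let $\Psi_Q$ be a rescaled smooth bump with values in $[0,1]$, supported inside $Q$, and equal to one outside a fraction $\varepsilon$ of $Q$.

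Let $v(x)$ be the target variance of $D$ given $X=x$ under $P^\circ$. It equals $\tau_0^2$ or $m_0^\circ(1-m_0^\circ)$. For signs $\xi_j,\nu_j,\omega_Q\in\{\pm1\}$, set
$$f=f^\circ+a_f\sum_j\xi_j\psi_j,\qquad p_0=p_0^\circ\Big(1+a_r\sum_j\nu_j\psi_j\Big),\qquad m_0=m_0^\circ+a_mv\sum_Q\omega_Q\Psi_Q .$$
Set $\rho_0=\rho_0^\circ+t/\sqrt{n_0}$, and leave $\rho_1,m_1,p_1$ unchanged. The perturbations of $f$, $p_0/p_1$ and $m_0$ have Hölder norms $O(1/\log n_0)$ in their respective classes. All these laws therefore lie in $\mathcal N_\delta$ for large $n_0$.

Introduce auxiliary signs $\zeta_Q$. Let $z_j=1$ in Case 1 and $z_j=\nu_j$ in Case 2. Relative to independent uniform signs, $\Lambda_t$ has density
$$\prod_Q\Big[(1-t\kappa\,\omega_Q\zeta_Q)\prod_{j\subset Q}\big\{1+\xi_j\big(\tfrac12\zeta_Qz_j-t\kappa_j\nu_j\big)\big\}\Big].$$
It is positive for large $n_0$. Averaging over the $\xi_j$ and then over the $\omega_Q$ shows that it integrates to one.

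*Step 3: the score.* Condition on the fine cube containing each observation. The law of these labels depends neither on the signs nor on $t$, because $\int\psi_jp_0^\circ=0$. Given the labels, the data in different coarse cubes are independent. The Fisher information is thus $\sum_Q\mathbb ES_Q^2$, where $S_Q$ is the score of the data in $Q$.

For an observation from population $k$, let $R_i=Y_i-\rho_kD_i-f^\circ(X_i)$. For a target observation, let $\tilde U_i=D_i-m_0^\circ(X_i)$. A superscript $0$ on a sum restricts it to target observations. Define
$$\bar\xi_j=\tanh\Big(a_f\sum_{i\in j}\psi_j(X_i)R_i\Big),\qquad \bar\nu_j=\tanh\Big(\sum_{i\in j}^0\operatorname{artanh}\{a_r\psi_j(X_i)\}\Big),$$
$$\bar\omega_Q=\tanh\Big(\sum_{i\in Q}^0\lambda\{a_m\Psi_Q(X_i)\tilde U_i\}\Big).$$
Here $\lambda$ is the identity for Gaussian treatment errors, and $\lambda=\operatorname{artanh}$ for a binary treatment.

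Up to a factor free of $t$ and of the signs, the likelihood in $Q$ given the signs is
$$\prod_{i\in Q}e^{-R_i^2/2}\ \prod_{j\subset Q}\cosh\Big(a_f\sum_{i\in j}\psi_j(X_i)R_i\Big)\ \times\ (1+\omega_Q\bar\omega_Q)\prod_{j\subset Q}(1+\xi_j\bar\xi_j)(1+\nu_j\bar\nu_j).$$
Let $\bar z_j=1$ in Case 1 and $\bar z_j=\bar\nu_j$ in Case 2. Averaging under $\Lambda_t$ replaces the part after the multiplication sign by
$$\frac12\sum_{\zeta=\pm1}(1-t\kappa\bar\omega_Q\zeta)F(\zeta),\qquad F(\zeta)=\prod_{j\subset Q}\pi_j(\zeta),\qquad \pi_j(\zeta)=1+\bar\xi_j\big(\tfrac12\zeta\bar z_j-t\kappa_j\bar\nu_j\big).$$
For large $n_0$, $\pi_j\in[1/4,7/4]$.

Put $\bar\zeta_Q=\{F(1)-F(-1)\}/\{F(1)+F(-1)\}$. Differentiation gives
$$S_Q=\frac1{\sqrt{n_0}}\sum_{i\in Q}^0D_i\{R_i-a_f\psi_{j(i)}(X_i)\bar\xi_{j(i)}\}-\frac{\kappa\bar\omega_Q\bar\zeta_Q}{1-t\kappa\bar\omega_Q\bar\zeta_Q}+\sum_{j\subset Q}\Big\langle\frac{\partial_t\pi_j}{\pi_j}\Big\rangle. \tag{12}$$
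Here $j(i)$ is the fine cube of observation $i$, and $\langle\cdot\rangle$ averages over $\zeta$ with weights proportional to $(1-t\kappa\bar\omega_Q\zeta)F(\zeta)$. Moreover,
$$\partial_t\pi_j=-\kappa_j\bar\xi_j\bar\nu_j+O\Big(\frac{a_f}{\sqrt{n_0}}\sum_{i\in j}^0|D_i|\Big),\qquad |\bar\zeta_Q|\le\frac12\Big|\log\frac{F(1)}{F(-1)}\Big|\le C\sum_{j\subset Q}|\bar\xi_j\bar z_j| . \tag{13}$$

*Step 4: crowded cubes are negligible.* Call an observation *relevant* if its fine cube contains a target observation. Let $N_Q$ count the relevant observations in $Q$, and let $A_Q$ be the sum of $1+|U_i|+|V_i|$ over them.

On a fine cube with no target observation, $\bar\nu_j=\partial_t\pi_j=0$. If $N_Q=0$, then also $\bar\omega_Q=0$, so $S_Q=0$. If $N_Q\ge1$, then
$$|\bar\omega_Q|\le Ca_mA_Q,\qquad |\bar\zeta_Q|\le Ca_*A_Q^2,\qquad \sum_{j\subset Q}|\bar\xi_j\bar\nu_j|\le Ca_fa_rA_Q^2 .$$
By (12) and (13), $|S_Q|\le Cn_0^{-1/2}A_Q^3$. Hence $\mathbb E[S_Q^2\mid\text{labels}]\le CN_Q^6/n_0$.

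The number $T_Q$ of target observations in $Q$ is binomial with mean $O(n_0H^d)=o(1)$. The source count in each fine cube is binomial with mean $O(n_1h^d)=o(1)$, and it is independent of the target labels. It follows that, uniformly in $Q$,
$$\mathbb E[N_Q^6;\,T_Q=1,\,N_Q\ge2]=o(\mathbb ET_Q),\qquad \mathbb E[N_Q^6;\,T_Q\ge2]\le C\,\mathbb E[T_Q^6;\,T_Q\ge2]=o(\mathbb ET_Q).$$
Since $\sum_Q\mathbb ET_Q=n_0$, cubes with $N_Q\ge2$ contribute $o(1)$ to the information.

*Step 5: isolated target observations.* Suppose $N_Q=1$, with the relevant observation $(X,D,Y)$ in fine cube $j$. Write $\psi=\psi_j(X)$ and $\Psi=\Psi_Q(X)$. Then $R=V+O(a_f)$ and
$$\bar\xi_j=\tanh(a_f\psi R),\qquad \bar\nu_j=a_r\psi,\qquad \bar\zeta_Q=\frac{\bar\xi_j\bar z_j/2}{1-t\kappa_j\bar\xi_j\bar\nu_j}.$$
Consequently $\bar\xi_j/a_f-\psi V$, $\bar\omega_Q/a_m-\Psi\tilde U$ and $\pi_j-1$ tend to zero in every fixed moment, uniformly in $Q$ and $t$. Substitution in (12) gives
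$$\sqrt{n_0}\,S_Q=V\big\{D-\iota_{\rm w}\Psi\psi^{e}\,\tilde U-\iota_{\rm b}\psi^2m_0^\circ(X)\big\}+o_{L^2}(1),$$
where $e=1$ in Case 1 and $e=2$ in Case 2.

Both $\Psi\psi^e$ and $\psi^2$ are bounded, and both equal $1+o(1)$ outside a set of volume at most $2\varepsilon$. Summing over the at most $n_0$ isolated observations bounds the information by $\mathcal I^+(P^\circ)+C\varepsilon+o(1)$.

Apply Lemma 3, let $\varepsilon\to0$, and then let $T\to\infty$. □

### B.3. Proof of Theorem 1.2(b)

Now $\rho_1$ must also move by order $n_0^{-1/2}$. This is far above the source's parametric resolution, so we make the law of a single source observation exactly independent of $t$.

*Step 1: smoothing the base point.* Replace $m_1^\circ$ by $\int m_1^\circ((1-u)x+uy)\varphi(y)\,dy$, where $\varphi$ is a smooth density compactly supported in $(0,1)^d$. This function is infinitely differentiable, has no larger $C^\alpha$ norm, and converges uniformly to $m_1^\circ$ as $u\to0$. Since $\mathcal I$ is continuous in $m_1$, it suffices to treat a smooth $m_1^\circ$, with $\delta/2$ in place of $\delta$.

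*Step 2: the prior.* Choose
$$h^{-d}\asymp\frac{n_1^2}{n_0}\log n_0,\qquad a_m=\frac{h^\alpha}{\log n_0},\qquad a_f=\frac{h^\beta}{\log n_0}.$$
The inequality $\theta<\theta_{\rm s}$ reads $(2\theta-1)(\alpha+\beta)/d<1/2$. Hence $\sqrt{n_0}\,a_ma_f\to\infty$.

Let $c$ minimize $\mathbb E_0(m_0^\circ-cm_1^\circ)^2$. Put $e_0=t/\sqrt{n_0}$, $e_1=ce_0$ and $s_k=\tau_k^2+a_m^2$. The matrix
$$\boldsymbol\Gamma_t=\begin{pmatrix}a_m^2&0&-e_0s_0\\0&a_m^2&-e_1s_1\\-e_0s_0&-e_1s_1&a_f^2+e_1^2s_1\end{pmatrix}$$
is positive definite for large $n_0$.

Take a smooth compactly supported $\chi$ with $\sum_{z\in\mathbb Z^d}\chi(x-z)^2=1$. For i.i.d. $G_z\sim N(0,\boldsymbol\Gamma_t)$, define
$$(\Delta_0,\Delta_1,\Delta_f)(x)=\sum_zG_z\,\chi(x/h-z).$$
The prior $\Lambda_t$ leaves the covariate densities unchanged and sets
$$\rho_k=\rho_k^\circ+e_k,\qquad m_k=m_k^\circ+\Delta_k,\qquad f=f^\circ-e_1m_1^\circ+\Delta_f .$$
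Only $O(h^{-d})$ Gaussian vectors are involved. The Hölder norms of the perturbations are therefore $O_p\{(\log n_0)^{-1/2}\}$, and $\inf_t\Lambda_t(\mathcal N_{\delta/2})\to1$.

*Step 3: the marginal law.* Condition on all covariates, whose law does not depend on $t$. For an observation from population $k$, consider the pair
$$\tilde U=D-m_k^\circ=\Delta_k+U,\qquad \tilde R=Y-\rho_k^\circ D-f^\circ=e_km_k^\circ-e_1m_1^\circ+e_k\tilde U+\Delta_f+V .$$
This transformation of the data does not involve $t$. The pairs are jointly Gaussian, with mean $\mu_t$ and covariance $\boldsymbol\Sigma_t$. The independent errors ensure that $\boldsymbol\Sigma_t\succeq C^{-1}\mathbf I$.

The only nonzero means are those of the target $\tilde R$, which equal $e_0(m_0^\circ-cm_1^\circ)$. For a single observation,
$$\operatorname{Var}\tilde U=s_k,\qquad \operatorname{Cov}(\tilde U,\tilde R)=0,\qquad \operatorname{Var}\tilde R=1+a_f^2+e_1^2s_1-e_k^2s_k .$$
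So the diagonal blocks of $\partial_t\boldsymbol\Sigma_t$ vanish for the source, and are $O(1/n_0)$ for the target.

An off-diagonal block vanishes unless the two covariates are within distance $Ch$. Call such a pair *close*. For a close pair, the block has derivative $O(n_0^{-1/2})$.

*Step 4: the information.* Given the covariates, the Fisher information is
$$(\partial_t\mu_t)^\top\boldsymbol\Sigma_t^{-1}\partial_t\mu_t+\tfrac12\operatorname{tr}\{(\boldsymbol\Sigma_t^{-1}\partial_t\boldsymbol\Sigma_t)^2\}.$$
The expected number of close pairs is $O(n_1^2h^d)=o(n_0)$. The trace term is at most $C\|\partial_t\boldsymbol\Sigma_t\|_F^2$, so it has expectation $o(1)$.

A target observation in no close pair is independent of all other observations, and it has $\operatorname{Var}\tilde R\ge1$. It contributes at most $(m_0^\circ-cm_1^\circ)^2(X_i)/n_0$ to the first term. The remaining target observations contribute at most $C/n_0$ times their number, which has expectation $o(1)$.

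The information is thus at most $\mathbb E_0(m_0^\circ-cm_1^\circ)^2+o(1)$. Lemma 3 with $T\to\infty$ proves (b). □

### B.4. Proof of Theorem 1.2(c)

If the relevant information is zero, then for each $T$ the constructions above make $i_*$ arbitrarily small. Lemma 3 gives $\liminf\mathcal R(\delta,4T^2)\ge T^2/10$. On the other hand,
$$\min(x^2,4T^2)\le T^2/25+4T^2\,1\{|x|>T/5\}.$$
So, for every estimator and every $T$,
$$\liminf\ \sup_{P\in\mathcal N_\delta}P\big(\sqrt{n_0}\,|\tilde\rho-\rho_0|>T/5\big)\ge0.015 .\qquad\square$$

## C Efficiency for PTL

*Proof of Corollary 1.* Theorem 1.2 gives the lower bound. If $\mathcal I(P^\circ)>0$, Theorem 1.1 gives $\limsup\mathcal R(\delta,M)\le\sup_{P\in\mathcal N_\delta}\sigma^2/\mathcal I(P)$ for small $\delta$. The right side tends to $\sigma^2/\mathcal I(P^\circ)$ as $\delta\to0$. □

*Proof of Corollary 2.* We have $\max(\theta_{\rm w},\theta_{\rm b})=d/[2\{\beta+\min(\alpha,\gamma)\}]$. Above this value, Corollary 1 applies in phase I. Below it, $\mathcal I^+<\mathbb E_0D^2$, and Theorem 1.2(a) applies. This proves (a).

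Without shift, $\theta_{\rm b}=0$. Part (b) then follows from the last paragraph of Appendix A.3. □

*Proof of Theorem 2.* The construction in Appendix B.2 changes no source parameter other than the shared $f$. It uses the source sample only through the Gaussian outcome likelihood and the counts in fine cubes. It therefore applies with $n_1$ replaced by $\sum_{k\ge1}n_k$, and it gives the lower bound $\sigma^2/\mathcal I^+(P^\circ)$.

For $\theta>\theta_{\rm w}$, attainment is Theorem 1.1.

Now let $\theta_{\rm b}<\theta<\theta_{\rm w}$. The ratio $p_1/p_2=(p_0/p_2)/(p_0/p_1)$ has bounded $C^\gamma$ norm, and it equals one if $\gamma=\infty$. By (C1) and (C5), the Gram matrix of $(m_1,m_2)$ under $p_1$ is uniformly nonsingular. The auxiliary problem in Meta-Algorithm-3 has sample size exponent $\theta/\theta'>\max(1,\theta_{\rm b})$. The phase IV argument of Appendix A.3 therefore gives
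$$\hat\rho_1-\rho_1=O_p(n_0^{-\theta'/2})=o_p(n_0^{-1/2}).$$

In the phase III argument, (C4) and $\theta>\theta_{\rm s}$ were used only to obtain this error bound. So (11) holds with $Z^*=m_0(X)$ and information $\mathbb E_0m_0^2=\mathcal I^+$. This proves uniform normality. The local minimax variance follows as in Corollary 1. □
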